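# Exact memory capacity of an equal-weight threshold neuron under complete synaptic turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of learning through structural plasticity often protect memories by making selected synapses permanent. We determine how much a model neuron can remember when no synapse is permanent. The neuron has a fixed threshold and $C$ synapses of equal weight, and must classify $T$ random patterns with independent bounded rates. Synapses are lost uniformly at random. Each is replaced by one of several random trial contacts, at most $R$ on average, which are evaluated during replay of the input patterns. For large $C$, fixed $R$, and a presynaptic population whose size lies between $C\ln C$ and a power of $C$, we prove that the capacity is $T/C=m_R^2/(4\Lambda)$. Here $m_R$ is a Gaussian tail mean and $\Lambda$ is an average of two Ornstein–Uhlenbeck eigenvalues. Above this load, every selection rule fails on a positive fraction of the patterns, even with a teacher. Below it, a Hebbian rule learns all the patterns and then keeps them without a teacher for $\exp(C^{1/2-\chi})$ synaptic lifetimes, for any $\chi>0$. The exponent $1/2$ is optimal. For sparse outputs, zero margin and a suitable threshold, the capacity approaches an upper bound valid for permanent synapses selected with the same $R$. A recurrent network that stores a random cycle of states can supply its own replay.

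## I. Introduction

The adult brain keeps forming and removing synapses, and the selective stabilization of new contacts is thought to be one of the ways in which it learns (Fauth et al., 2026). Stabilization need not be permanent. Imaging in the hippocampus suggests that spines live for one or two weeks and that essentially all of them are replaced (Attardo et al., 2015; Pfeiffer et al., 2018). A memory that lasts longer in such a circuit must be handed from one set of synapses to the next.

Capacity theories of rewiring have mostly addressed the writing of memories. Knoblauch et al. (2010, 2014) showed that choosing connections can store many more bits per synapse than adjusting weights. Xu et al. (2025) used the replica method to estimate the capacity of a perceptron that selects its inputs. Tiddia et al. (2023) developed a mean-field theory of a feed-forward network in which contacts grow at random, useful ones are stabilized at a common weight, and the others are pruned. Their stabilized synapses are never lost. They note the contrast with the hippocampus, and interpret a stable connection as a group of spines that regrow between the same two neurons. This leaves open how much can be remembered when the connections themselves disappear.

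Several maintenance mechanisms are known. Multiple contacts between two neurons can outlast each of their members (Fauth et al., 2015). Reactivation and Hebbian plasticity can preserve assemblies and receptive fields during turnover (Fauth and van Rossum, 2019; Acker et al., 2019), and related mechanisms counteract unstable weights (Wei and Koulakov, 2014; Susman et al., 2019). These studies analyze particular mechanisms. To our knowledge, none of them identifies the largest load that any rule can sustain.

In this work we keep the random growth, selective stabilization and common weight of Tiddia et al., allow the patterns to be replayed, and let every stabilized synapse be lost at the same rate. For the model of Section II we obtain four results.

1. There is a sharp capacity over all selection rules. We compute it for every trial budget, coding level, threshold and margin. It is the same for all bounded rate distributions, and it is attained by a Hebbian rule that needs no teacher after training (Theorem 1).
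2. Below capacity, the best possible time until the first error is $\exp(C^{1/2+o(1)})$ synaptic lifetimes (Theorems 1 and 2).
3. At zero margin and equal trial budget, permanent synapses can raise the capacity by a factor of at most $2/\ln2$ for balanced outputs. With a suitable threshold, the factor tends to one for sparse outputs (Theorem 3).
4. A recurrent network can keep a random cycle of states, up to the same load, with no external copy of the patterns (Corollary 4).

The closest mathematical work is that of Fiedler et al. (2026), who showed that online balancing of Gaussian vectors over a finite horizon converges to the control of a diffusion with an $L^2$ constraint on its drift. Synaptic selection produces a constraint of the same kind. Our setting also involves random deletions, a finite pool of vectors that is reused indefinitely, and a requirement on every coordinate over very long times.

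The link between Fisher information and principal eigenvalues is classical (Donsker and Varadhan, 1975). Related costs of holding a distribution away from equilibrium appear in Horowitz et al. (2017) and Hledík et al. (2022). We also borrow the idea of mixing selection criteria from Bansal and Spencer (2020), and the level-set iteration of De Giorgi (1957).

## II. Model description

A postsynaptic neuron draws its inputs from a population of $N$ neurons. Pattern $t\in\{1,\dots,T\}$ assigns a rate $\nu_{tj}$ to neuron $j$. The rates are independent, with a fixed distribution of bounded support, mean $\bar\nu$ and variance $\sigma_\nu^2>0$. We write $x_{tj}=(\nu_{tj}-\bar\nu)/\sigma_\nu$ and fix $M\ge1$ with $|x_{tj}|\le M$.

Each pattern has a label $y_t$, equal to $+1$ if the neuron should code for it and to $-1$ otherwise. The labels are fixed independently of the rates. All results refer to the limit
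$$
C\to\infty,\qquad \frac TC\to K\in(0,\infty),\qquad \frac{\#\{t:y_t=1\}}{T}\to\alpha\in(0,1),\qquad C\ln C\le N\le C^{O(1)}. \tag{1}
$$

The *wiring* is a set $A$ of $C$ distinct presynaptic neurons, all connected with the same positive weight. The neuron fires when its normalized input $h_t$ exceeds a fixed threshold $\theta$. Given a margin $\kappa\ge0$, pattern $t$ is *retained* if
$$
y_t(h_t-\theta)>\kappa,\qquad h_t=C^{-1/2}\sum_{j\in A}x_{tj}. \tag{2}
$$

Time advances in steps. In each step a uniformly random partner $I\in A$ is lost. Trial contacts are drawn independently and uniformly from the $N-C$ neurons outside $A$. One of them, $J$, is stabilized in place of $I$, and the others are pruned. One *synaptic lifetime* is therefore $C$ steps.

A *rule* decides when to stop drawing and which contact to stabilize. It may use all the rates, the labels, the history and $I$. The only restriction is that, given this information, the expected number of trials in a step is at most a fixed number $R>1$. Summing over the trials gives
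$$
\mathbb P(J=j\mid\text{patterns, history},I)\le\frac{R}{N-C}. \tag{3}
$$
The initial wiring is arbitrary and may depend on the patterns.

### A. Biological justification of the model choices

Uniform loss describes a single population of impermanent spines, as reported by Attardo et al. (2015). The budget $R$ counts the transient contacts that are grown for each stabilized one. Since $N\gg RC$, a lost partner is almost never found again, so the neuron cannot simply restore its previous wiring.

The admissible rate distributions include two-valued rates and lognormal rates cut off at a maximal value. The margin accounts for noisy stimuli. If independent Gaussian noise of standard deviation $\sigma$ is added to the rates, a retained pattern is misclassified with probability at most $\mathbb P(Z>\kappa\sigma_\nu/\sigma)$. Here and below, $Z$ is a standard normal variable.

The main idealization is that each trial contact can be evaluated on a replay of all the input patterns. This only strengthens the impossibility results, but the construction relies on it.

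## III. Theoretical derivations

Let $\gamma$ be the law of $Z$ and $\varphi$ its density. Define $z_R$ by $\mathbb P(Z\ge z_R)=1/R$, and set
$$
m_R=\mathbb E[Z\mid Z\ge z_R]=R\varphi(z_R),\qquad \beta=m_R/\sqrt K. \tag{4}
$$
The number $m_R$ is known in quantitative genetics as the intensity of truncation selection. It satisfies $m_R^2\sim2\ln R$ for large $R$.

Let $Lf=f''-sf'$ be the Ornstein–Uhlenbeck generator. The lowest Dirichlet eigenvalue of $-L$ on $(b,\infty)$ is
$$
\lambda(b)=\inf_{\psi(b)=0}\frac{\int_b^\infty\psi'^2\,d\gamma}{\int_b^\infty\psi^2\,d\gamma}. \tag{5}
$$
With $b_\pm=\kappa\pm\theta$, the capacity will be
$$
K_c=\frac{m_R^2}{4\Lambda},\qquad \Lambda=\alpha\lambda(b_+)+(1-\alpha)\lambda(b_-). \tag{6}
$$

We absorb the labels into the vectors $\xi_j=(y_tx_{tj})_{t\le T}$ and $s=C^{-1/2}\sum_{j\in A}\xi_j$. Pattern $t$ is retained exactly when $s_t>b_{y_t}$.

The following heuristic picture guides the proofs. Without selection, each $s_t$ diffuses with generator $L$. Selection can add a drift whose mean square over the patterns is at most $\beta^2$. Holding the signals at a density $\psi^2$ relative to $\gamma$ requires the drift $2\psi'/\psi$. If the density vanishes below $b$, this drift has mean square at least $4\lambda(b)$. The condition $\beta^2>4\Lambda$ is the same as $K<K_c$.

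Throughout, $B$ and $c$ are positive constants that may change from line to line and do not depend on $C$. The norm $|\cdot|$ is Euclidean, and $\xi$ is an independent vector with the law of $\xi_j$.

### A. Effect of a single replacement

The same presynaptic neurons are sampled many times, so we need estimates that hold for all wirings at once. They are proved in Appendix A.

**Lemma 1.** *There is $c_1>0$ such that, with probability at least $1-e^{-cC}$, the following hold for all unit vectors $w$, all sets $A$ of at most $C$ neurons and all half-spaces $\mathcal H\subset\mathbb R^T$.*

*(a) Put $\zeta_{tj}=\xi_{tj}^2-1$. The sum of $(w\cdot\xi_j)^2+(w\cdot\zeta_j)^2$ over all $j$ is at most $BN$, and its sum over $j\in A$ is at most $BC\ln C$.*

*(b) The averages of $1_{\mathcal H}(\xi_j)$ and $(w\cdot\xi_j)1_{\mathcal H}(\xi_j)$ over $j\notin A$ are within $B(\ln C)^{-1/4}$ of the corresponding expectations for $\xi$.*

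*(c) Every $\xi_j$ has at least $c_1T$ entries that are at least $c_1$.*

From now on we fix patterns with these properties. All error terms are uniform over such patterns and over the wiring. Expectations concerning one step are conditional on the past, and $\Delta$ denotes the change in that step.

By (3), part (a) and the Cauchy–Schwarz inequality, for unit $w$,
$$
\mathbb E[(w\cdot\xi_J)^2\mid I]\le B,\qquad \mathbb E(w\cdot\xi_I)^2\le B\ln C,\qquad |s|^2\le BC\ln C. \tag{7}
$$
The first two bounds also hold with $\zeta$ in place of $\xi$.

Functions come in pairs $f=(f_+,f_-)$, one for each label. We also write $f$ for the vector with entries $f_t=f_{y_t}(s_t)$, and put $\langle f\rangle=T^{-1}\sum_tf_t$. Let $\|f\|$ be the largest supremum norm of the first three derivatives of $f_\pm$.

**Lemma 2.** *Under any rule, with $\mu=\mathbb E\,\xi_J$,*
$$
C\,\mathbb E\,\Delta\langle f\rangle=\langle Lf\rangle+\frac{\sqrt C}{T}f'\cdot\mu+o(\|f\|), \tag{8}
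$$
$$
\frac{\sqrt C}{T}f'\cdot\mu\le\beta\langle f'^2\rangle^{1/2}+o(\|f\|). \tag{9}
$$
*Moreover, $|\Delta\langle f\rangle|\le B\|f\|C^{-1/2}$ and $\mathbb E(\Delta\langle f\rangle)^2\le B\|f\|^2C^{-2}\ln C$.*

*Proof.* We may take $\|f\|=1$. Since $\Delta s=(\xi_J-\xi_I)/\sqrt C$, Taylor's formula gives
$$
\Delta\langle f\rangle=\frac{f'\cdot(\xi_J-\xi_I)}{T\sqrt C}+\frac1{2TC}\sum_tf''_t\,(2+\zeta_{tJ}+\zeta_{tI}-2\xi_{tI}\xi_{tJ})+O(C^{-3/2}).
$$
We have $\mathbb E\,\xi_I=s/\sqrt C$. By (7), the sums containing $\zeta_J$, $\zeta_I$ and $\xi_I\xi_J$ have expectation $O(\sqrt{T\ln C})$. For the last of these, condition first on $I$. This proves (8). The increment bounds follow from the same expansion and (7), since everything after its first term is $O(1/C)$.

If $|f'|\le T^{1/4}$, then (9) follows from (7). Otherwise the entries of $v=f'/|f'|$ are at most $T^{-1/4}$ in absolute value. By (3), Lemma 1(b) and the central limit theorem,
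$$
v\cdot\mu\le z_R+\frac R{N-C}\sum_{j\notin A}(v\cdot\xi_j-z_R)_+=z_R+R\,\mathbb E(Z-z_R)_++o(1)=m_R+o(1).
$$
Since $|f'|=\sqrt T\langle f'^2\rangle^{1/2}$, this gives (9). ∎

### B. Cost of keeping the signals away from the threshold

The next two lemmas are proved in Appendix B.

**Lemma 3.** *The function $\lambda$ is positive and continuous. The infimum in (5) is attained by a function $\psi_b$ that is positive on $(b,\infty)$, solves $L\psi_b=-\lambda(b)\psi_b$, and grows like $s^{\lambda(b)}$. The ratio $\psi_b'/\psi_b$ decreases from $+\infty$ to $0$, and all its derivatives are bounded on $[b+\delta,\infty)$ for each $\delta>0$.*

The ideal drift $2\psi_b'/\psi_b$ is singular at $b$, so we approximate it. A *profile* is a smooth nonincreasing function $u$ on $\mathbb R$, with $\inf u>0$, that is bounded together with all its derivatives. Let $\pi_u$ be the probability law whose density relative to $\gamma$ is proportional to $\exp\int_0^su$. Its relative Fisher information is $\mathcal I(u)=\int u^2d\pi_u$.

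**Lemma 4.** *(a) For every $b$ and $\varepsilon>0$ there is a profile with $\mathcal I(u)\le4\lambda(b)+\varepsilon$ and $\pi_u((-\infty,b])\le\varepsilon$.*

*(b) Every profile $u$ belongs to a family of profiles $(u^\sigma)_{\sigma\ge0}$ with $u^0=u$, $\sup u^\sigma\le e^{-\sigma}\sup u$ and $\mathcal I(u^\sigma)\le\mathcal I(u)$, such that $\pi_{u^\sigma}$ is continuous in total variation.*

For a pair of profiles, Fisher informations, probabilities and total variation distances are averaged over the two labels with weights $\alpha$ and $1-\alpha$.

### C. A Hebbian selection rule

Fix $K<K_c$ and $0<\chi<1/2$, and put $c_0=1/(13M^2)$. By continuity we can choose $R'\in(1,R)$, $\eta\in(0,1)$ and $\delta>0$ such that $R'+\eta/c_0<R$ and
$$
\beta'^2>4\big[\alpha\lambda(b_++2\delta)+(1-\alpha)\lambda(b_-+2\delta)\big],\qquad \beta':=\frac{(1-\eta)m_{R'}}{\sqrt K}. \tag{10}
$$
For $l\ge1$ let
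$$
d_l=\frac\delta l,\qquad g_l=\frac{d_l-d_{l+1}}2,\qquad \eta_l=\frac{\eta}{l(l+1)},\qquad \varepsilon_{l+1}=\varepsilon_l^{1+\chi}.
$$
The $\eta_l$ sum to $\eta$. The $\varepsilon_l$ decay doubly exponentially, so we can fix $\varepsilon_1\in(0,1)$ small enough that
$$
(\max|b_\pm|+\delta)\sqrt{\varepsilon_l}+\frac{4M^2\varepsilon_l^{(1-\chi)/2}}{g_l}\le\frac{c_0\eta_l}4\qquad\text{for all }l\ge1. \tag{11}
$$

By Lemma 4(a) and (10), there is a pair of profiles $u^*$ with
$$
\mathcal I(u^*)<\beta'^2,\qquad \pi_{u^*}((-\infty,b_\pm+2\delta])<\frac{\varepsilon_1}{2K}. \tag{12}
$$
Training reaches this pair gradually. By Lemma 4(b), there are pairs $u^{(1)},\dots,u^{(n)}=u^*$, with laws $\pi^{(i)}$, such that $\sup u^{(1)}\le\beta'$ and
$$
\mathcal I(u^{(i)})+(\sup u^{(i)})^2\,d_{\rm TV}(\pi^{(i-1)},\pi^{(i)})<\beta'^2\qquad(2\le i\le n). \tag{13}
$$
None of these choices depends on $C$.

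Let $Q=\lceil C\ln C\rceil$. The rule uses each of $u^{(1)},\dots,u^{(n-1)}$ for $Q$ steps, and then uses $u^*$ forever. We write $u$ for the pair in use.

> **Algorithm 1.** One step of the selection rule.
>
> 1. Replay the patterns through the current wiring. During training, use the given labels. Afterwards, take $y_t=+1$ if $h_t>\theta$ and $y_t=-1$ otherwise. Put $s_t=y_th_t$.
> 2. With probability $1-\eta$, use *level* $0$: set $p_t=u_{y_t}(s_t)$ and $z=z_{R'}$. With probability $\eta_l$, use *level* $l\ge1$: set $p_t=(b_{y_t}+d_l-g_l-s_t)_+$ and $z=0$.
> 3. Draw trial contacts $j$ until $\sum_tx_{tj}\,y_tp_t\ge z|p|$.
> 4. Stabilize this contact in place of the lost synapse, and prune the others.

The sum in step 3 is Hebbian. Each term multiplies the centered presynaptic rate by a postsynaptic factor, which after training is a function of $h_t$ and the chosen level. Level $0$ shapes the distribution of the signals. The other levels protect the few patterns that approach the boundary.

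For the rest of Section III, the true labels are supplied at all times.

**Lemma 5.** *For large $C$, Algorithm 1 respects the budget $R$. Let $\mu_l$ be the mean of $\xi_J$ when level $l$ is used.*

*(a) Every $\mu_l$ is within distance $B(\ln C)^{-1/4}$ of a vector with nonnegative entries.*

*(b) For $l\ge1$, the vector $p$ of level $l$ satisfies $p\cdot\mu_l\ge c_0|p|$.*

*(c) Uniformly over $w\in[-1,1]^T$, we have $w\cdot\mu_0=m_{R'}\,w\cdot u/|u|+o(\sqrt T)$.*

*Proof.* If $p=0$, the first trial is accepted and the claims follow from Lemma 1(b). Otherwise put $V=p\cdot\xi/|p|$. The partner $J$ is uniform among the $j\notin A$ with $p\cdot\xi_j\ge z|p|$.

At level $0$ the entries of $p/|p|$ are $O(T^{-1/2})$, so $\mathbb P(V\ge z)=1/R'+o(1)$. At the other levels we use $\mathbb EV=0$, $\mathbb EV^2=1$ and $\mathbb EV^4\le3M^2$. Hölder's inequality gives $\mathbb EV_+\ge1/(2\sqrt3M)$, and hence $\mathbb P(V\ge0)\ge1/(12M^2)$.

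By Lemma 1(b), the expected number of trials is at most $R'+\eta/c_0+o(1)<R$. This bound does not depend on which labels the algorithm uses.

Lemma 1(b) also places $\mu_l$ within $B(\ln C)^{-1/4}$ of $\mathbb E[\xi\mid V\ge z]$. The entries of this vector are nonnegative, because the coordinates of $\xi$ are independent and centered and the event $\{V\ge z\}$ is increasing in each of them. This proves (a). The bound on $\mathbb EV_+$ proves (b). Part (c) follows from the central limit theorem for the pair $(w\cdot\xi/\sqrt T,\,V)$, whose second moments are bounded. ∎

### D. Distribution of the signals

Let $k_{\max}=\exp(2C^{1/2-\chi})$. We say that $E_l$ holds at a step if at most $\varepsilon_lC$ patterns have $s_t<b_{y_t}+d_l$.

**Lemma 6.** *With probability at least $1-e^{-c\sqrt C}$, the condition $E_1$ holds at all steps $k\in[nQ,k_{\max}]$.*

*Proof.* **A comparison process.** For each label, let
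$$
dX_\tau=\big(u(\tau,X_\tau)-X_\tau\big)d\tau+\sqrt2\,dW_\tau,\qquad X_0\sim\pi^{(1)},
$$
where $W$ is a Brownian motion and $u(\tau,\cdot)$ is the profile used at step $\lfloor C\tau\rfloor$. For a fixed profile, the generator is $L+u\,\partial_s$ and the invariant law is $\pi_u$.

The derivative of the solution with respect to its starting point is $\exp\int(u'-1)$. After an elapsed time $\tau$, it lies in $(0,e^{-\tau}]$. Each higher derivative solves a linear equation with the same coefficient $u'-1$, forced by products of at least two lower derivatives. By induction, it is $O(e^{-\tau})$.

By this contraction, $Q$ steps of stage $i$ bring the law of $X$ within Wasserstein distance $O(1/C)$ of $\pi^{(i)}$. If stage $i$ starts exactly from $\pi^{(i-1)}$, the total variation distance to $\pi^{(i)}$ cannot increase during that stage.

Let $q_\pm$ be smooth and nonincreasing, equal to $1$ below $b_\pm+\delta$ and to $0$ above $b_\pm+2\delta$. From (12) and (13) we obtain a constant $c_2>0$ such that, for large $C$ and with the labels averaged,
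$$
\mathbb E\,u(\tau,X_\tau)^2\le\beta'^2-2c_2\quad(\tau\ge Q/C),\qquad
\mathbb E\,q(X_\tau)\le\frac{\varepsilon_1}{2K}-2c_2\quad(\tau\ge nQ/C). \tag{14}
$$

**Comparison over a window.** Fix $k\ge Q$, and let $f$ be either $q$ or $u(k/C,\cdot)^2$. Both are nonincreasing. Define
$$
F(\tau,s)=\mathbb E[f(X_{k/C})\mid X_\tau=s].
$$
Then $F'\le0$, the first four derivatives of $F$ in $s$ are $O(e^{-(k/C-\tau)})$, and $\partial_\tau F=-LF-uF'$.

Suppose that $\langle u^2\rangle\le\beta'^2$ at a step $j<k$. Lemma 5(a,c) and $F'\le0$ give
$$
\frac{\sqrt C}TF'\cdot\mu\le\frac{\beta'}{\langle u^2\rangle^{1/2}}\langle uF'\rangle+o(\|F\|)\le\langle uF'\rangle+o(\|F\|). \tag{15}
$$

Let $\Phi_j$ be the value of $\langle F(j/C,\cdot)\rangle$ at step $j$. We split $\Phi_{j+1}-\Phi_j$ by first advancing the time argument and then moving the signals. With $F$ evaluated at time $(j+1)/C$, the first part is
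$$
-C^{-1}\langle LF+uF'\rangle+O\big(C^{-2}\langle1+s^2\rangle e^{-(k-j)/C}\big).
$$
Here we used $\partial_\tau^2F=(L+u\partial_s)^2F$ within a step. By (7), $\langle s^2\rangle\le B\ln C$. Applying (8) and (15) to the second part, we find
$$
\mathbb E[\Phi_{j+1}-\Phi_j]\le o(1)\,C^{-1}e^{-(k-j)/C}.
$$
These bounds sum to $o(1)$ over $k-Q\le j<k$.

Freedman's inequality (Freedman, 1975) states that a martingale started at zero, with increments bounded by $a$ and total conditional variance at most $v$, exceeds $x$ with probability at most $\exp[-x^2/(2v+2ax)]$. For the martingale part of $\Phi$ on the window, Lemma 2 gives $a=B/\sqrt C$ and $v=B(\ln C)/C$. This part therefore exceeds $c_2$ with probability at most $e^{-c\sqrt C}$.

At the start of the window, $F$ has Lipschitz constant $O(1/C)$. Since $|s_t|\le M\sqrt C$ and $\mathbb E|X_\tau|$ is bounded, $\Phi_{k-Q}=\mathbb Ef(X_{k/C})+o(1)$.

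**Induction over time.** Take a union bound over $k\le k_{\max}$ and the two choices of $f$. Outside an event of probability $e^{-c\sqrt C}$, the following holds for every $k\in[Q,k_{\max}]$: if $\langle u^2\rangle\le\beta'^2$ at the preceding $Q$ steps, then at step $k$
$$
\langle f\rangle\le\mathbb Ef(X_{k/C})+2c_2 .
$$
The inequality $\langle u^2\rangle\le\beta'^2$ holds at the first $Q$ steps because $\sup u^{(1)}\le\beta'$. By (14) and induction, it holds up to $k_{\max}$. Taking $f=q$ now bounds the number of patterns with $s_t<b_{y_t}+\delta$ by $T\varepsilon_1/(2K)\le\varepsilon_1C$ for $k\ge nQ$. ∎

### E. Protection of individual patterns

A small error fraction is not enough, since without a teacher the neuron would adopt each error as a label. We now reduce the number of errors to zero. Let $\ell$ be the last index with $\varepsilon_\ell C\ge1$, so that $\ell=O(\ln\ln C)$.

**Lemma 7.** *Let $C$ be large, $1\le l\le\ell$ and $k\ge Q$. The probability that $E_l$ holds at steps $k-Q,\dots,k-1$ and $E_{l+1}$ fails at step $k$ is at most $\exp(-4C^{1/2-\chi})$.*

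*Proof.* Let $p$ be the vector of level $l$, and put
$$
D=|p|,\qquad \bar D=g_l\sqrt{\varepsilon_{l+1}C}.
$$
Every pattern with $s_t<b_{y_t}+d_{l+1}$ has $p_t>g_l$. Thus $D\le\bar D$ implies $E_{l+1}$. Since $\varepsilon_l\ge1/C$, we have
$$
\bar D\ge g_lC^{-\chi/2},\qquad \bar D/\sqrt{\varepsilon_l}\ge g_lC^{(1-\chi)/2}. \tag{16}
$$
Also, $g_l$ and $\eta_l$ are at least $c(\ln\ln C)^{-2}$.

Consider a step at which $E_l$ holds. Each signal moves by at most $2M/\sqrt C<g_l$. Hence only the at most $\varepsilon_lC$ patterns counted in $E_l$ can have $p_t\ne0$ before or after the step. It follows that $|\Delta D|\le2M\sqrt{\varepsilon_l}\le\bar D/4$, and that
$$
(D+\Delta D)^2\le D^2-2p\cdot\Delta s+4M^2\varepsilon_l .
$$
If also $D\ge\bar D/2$, put $v=p/D$. Then
$$
\Delta D\le Y:=\frac{v\cdot(\xi_I-\xi_J)}{\sqrt C}+\frac{4M^2\varepsilon_l}{\bar D}.
$$

The vector $v$ is nonnegative and is supported on at most $\varepsilon_lC$ patterns, all with $s_t\le b_{y_t}+\delta$. Therefore
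$$
\mathbb E\,v\cdot\xi_I=\frac{v\cdot s}{\sqrt C}\le(\max|b_\pm|+\delta)\sqrt{\varepsilon_l}.
$$
By Lemma 5(a,b),
$$
\mathbb E\,v\cdot\xi_J\ge c_0\eta_l-B(\ln C)^{-1/4}\ge\tfrac34c_0\eta_l .
$$
Condition (11) now gives $\mathbb EY\le-c_0\eta_l/(2\sqrt C)$.

We also have $|Y-\mathbb EY|\le4M\sqrt{\varepsilon_l}$, and $\operatorname{Var}Y\le B(\ln C)/C$ by (7). Set
$$
\omega=\min\Big\{\frac{\sqrt C}{\ln^2C},\ \frac1{4M\sqrt{\varepsilon_l}}\Big\}.
$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$
\mathbb E\,e^{\omega\Delta D}\le\exp\big(\omega\,\mathbb EY+\omega^2\operatorname{Var}Y\big)\le\exp\Big(-\frac{\omega c_0\eta_l}{4\sqrt C}\Big) \tag{17}
$$
whenever $E_l$ holds and $D\ge\bar D/2$.

Suppose that $E_l$ holds throughout the window and that $D>\bar D$ at step $k$. There are two cases.

- $D\ge\bar D/2$ throughout the window. By (7), $D$ starts below $B\sqrt{C\ln C}$, which is smaller than $Qc_0\eta_l/(4\sqrt C)$. Iterating (17) and applying Markov's inequality bounds the probability by $e^{-\omega\bar D}$.
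- There is a last step $j$ in the window with $D<\bar D/2$. Then $D\le3\bar D/4$ at step $j+1$. For each $j$, iterating (17) from step $j+1$ bounds the probability by $e^{-\omega\bar D/4}$.

The total is at most $(Q+1)e^{-\omega\bar D/4}$. By (16), $\omega\bar D\ge g_lC^{(1-\chi)/2}/\ln^2C$, which is much larger than $C^{1/2-\chi}$. ∎

## IV. Results

All statements concern the model of Section II in the limit (1), with $R$, $\theta$ and $\kappa$ fixed. Probabilities include the choice of the patterns.

### A. Memory capacity

**Theorem 1.** *Let $K_c=m_R^2/(4\Lambda)$, as in (6).*

*(i) If $K>K_c$, there is $c>0$ with the following property. For every rule, every initial wiring and every prescribed interval of $\lceil C\ln C\rceil$ steps, the fraction of patterns that are not retained, averaged over the interval, is at least $c$ with probability tending to one.*

*(ii) Let $K<K_c$ and $0<\chi<1/2$. Run Algorithm 1 from any wiring, and supply the labels only during the first $\ln^2C$ lifetimes. For large $C$, with probability at least $1-\exp(-C^{1/2-\chi})$, all $T$ patterns are retained at every step of the following $\exp(C^{1/2-\chi})$ lifetimes.*

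*Proof.* (i) Since $\beta^2<4\Lambda$, we can choose $\delta>0$ such that
$$
\Lambda':=\alpha\lambda(b_+-\delta)+(1-\alpha)\lambda(b_--\delta)>\beta^2/4 .
$$
Put $f_\pm=2\ln\psi_{b_\pm-\delta}$ on $[b_\pm,\infty)$. Extend it smoothly to $\mathbb R$ so that it is constant far to the left. By Lemma 3, $\|f\|<\infty$ and $-B\le f_\pm(s)\le B\ln(2+s^2)$. By (7) and Jensen's inequality, $|\langle f\rangle|\le B\ln\ln C$ for every wiring.

On $[b_\pm,\infty)$ we have
$$
Lf_\pm+\tfrac12f_\pm'^2=\frac{2L\psi_{b_\pm-\delta}}{\psi_{b_\pm-\delta}}=-2\lambda(b_\pm-\delta),
$$
and the left side is bounded elsewhere. Let $e$ be the current fraction of patterns that are not retained. Lemma 2 and the inequality $\beta G\le(\beta^2+G^2)/2$ give
$$
C\,\mathbb E\,\Delta\langle f\rangle\le\langle Lf+\tfrac12f'^2\rangle+\tfrac12\beta^2+o(1)\le-\big(2\Lambda'-\tfrac12\beta^2\big)+Be+o(1).
$$
Sum over the interval and divide by $Q$. The total change of $\langle f\rangle$ contributes $O(\ln\ln C/\ln C)$. By Lemma 2, the martingale part of $\langle f\rangle$ has variance $O(\ln^2C/C)$. So the time average $\bar e$ satisfies $B\bar e\ge2\Lambda'-\beta^2/2-o(1)$ with probability tending to one.

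(ii) First supply the true labels forever. Lemmas 6 and 7, with induction on $l$, show that $E_{l+1}$ holds at all steps in $[(n+l)Q,k_{\max}]$ for every $l\le\ell$. The exceptional probability, including that of Lemma 1, is at most
$$
e^{-cC}+e^{-c\sqrt C}+\ell\,k_{\max}\exp(-4C^{1/2-\chi})\le\exp(-C^{1/2-\chi}).
$$
Since $\varepsilon_{\ell+1}C<1$, the condition $E_{\ell+1}$ implies that every pattern is retained. For large $C$ we have $(n+\ell)Q\le C\ln^2C$, and $k_{\max}$ exceeds the required number of steps.

While every pattern is retained, the responses of the neuron equal the labels. The processes with and without a teacher can therefore be coupled so that they coincide up to $k_{\max}$ on this event. On the exceptional pattern sets of Lemma 1 we let the rule accept the first trial, so that the budget is always respected. ∎

For balanced outputs with $\theta=\kappa=0$, the eigenfunction is $\psi_0(s)=s$ and $\lambda(0)=1$. Hence $K_c=m_R^2/4$:

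| $R$ | 2 | 10 | 100 | 200 | 1000 |
|---|---|---|---|---|---|
| $K_c$ | $1/(2\pi)$ | 0.77 | 1.78 | 2.09 | 2.83 |

Every $R>1$ gives an extensive capacity. At $R=200$ it exceeds the value $2$ of a fixed wiring with freely adjustable real weights (Cover, 1965).

The wiring itself is not preserved. By (3), the expected number $O_k$ of partners shared with an earlier wiring satisfies
$$
O_{k+1}\le(1-1/C)O_k+\frac{RC}{N-C}.
$$
After $\tau$ lifetimes, the expected shared fraction is at most $e^{-\tau}+o(1)$.

### B. Retention time

**Theorem 2.** *For every $K>0$ there is $B$ such that, under any rule and from any wiring, some pattern fails to be retained within $\exp(B\sqrt{C\ln C})$ steps, with probability tending to one.*

*Proof.* By (7) and Chebyshev's inequality, there is a constant integer $r$ such that, for every set $S$ of $r$ patterns,
$$
\mathbb P\Big(\sum_{t\in S}\xi_{tJ}\le\frac{c_1r}2\ \Big|\ I\Big)\ge\frac12 .
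$$

Fix any wiring. By (7), all but $c_1T/2$ patterns have $s_t\le B\sqrt{\ln C}$. Choose $S$ uniformly among the $r$-subsets of these patterns. By Lemma 1(c), any given partner has all its entries on $S$ at least $c_1$ with probability at least $2c_3:=(c_1/3)^r$. Hence some $S$ has at least $2c_3C$ such partners. Fix this $S$.

During the next $o(C)$ steps, at least $c_3C$ of these partners remain. In each of these steps, with conditional probability at least $c_3/2$, one of them is lost and the new partner satisfies the displayed inequality. The average of $s_t$ over $S$ then falls by at least $c_1/(2\sqrt C)$.

A run of $O(\sqrt{C\ln C})$ such steps brings this average below $\min b_\pm$. Whatever the past, a block of this length therefore contains a failure with probability at least $\exp(-O(\sqrt{C\ln C}))$. Repeating over consecutive blocks proves the theorem. ∎

### C. Impact of synaptic turnover

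To measure the cost of impermanence, let the $C$ synaptic slots be filled and vacated according to any schedule fixed in advance, with the same budget $R$ for each filling. The schedule that fills every slot once describes permanent synapses. Let $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$.

**Theorem 3.** *Consider any such schedule, any rule, and a prescribed time at which all slots hold synapses selected by the rule. If the expected fraction of patterns not retained at that time tends to zero, then*
$$
K\le\frac{m_R^2}{2H(\alpha)}. \tag{18}
$$
*For $\kappa=0$, the ratio of $K_c$ to this bound is $(\ln2)/2$ when $\alpha=1/2$ and $\theta=0$. It is at least $1-o(1)$ when $\alpha\to0$ and $\theta=\sqrt{2\ln(1/\alpha)}$.*

*Proof.* The argument for (18) is a discrete form of the Gaussian entropy–drift inequality (see Lehec, 2013). List the $C$ surviving synapses in order of creation, and build $s$ by adding their vectors one at a time. Each of them obeys (3), conditionally on the earlier ones.

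Let $G_\pm$ be smooth with values in $[\varepsilon,1]$, equal to $1$ above $\pm\theta$ and to $\varepsilon$ below $\pm\theta-\varepsilon$. The function
$$
f_\pm(\tau,s)=\ln\mathbb E\,G_\pm(s+\sqrt{1-\tau}\,Z),\qquad0\le\tau\le1,
$$
has bounded derivatives and satisfies $\partial_\tau f+f''/2=-f'^2/2$.

Advance $\tau$ by $1/C$ with each synapse. The proof of Lemma 2, with the terms in $\xi_I$ omitted, gives
$$
C\,\mathbb E\,\Delta\langle f\rangle\le-\tfrac12\langle f'^2\rangle+\beta\langle f'^2\rangle^{1/2}+o(1)\le\tfrac12\beta^2+o(1).
$$
At $\tau=1$, the hypothesis gives $\mathbb E\langle f\rangle\to0$. Sum over the $C$ additions, and let $C\to\infty$ and then $\varepsilon\to0$. With $P=\mathbb P(Z>\theta)$, we obtain
$$
\tfrac12\beta^2\ge-\alpha\ln P-(1-\alpha)\ln(1-P)\ge H(\alpha).
$$
This is (18).

The ratio of $K_c$ to the bound is $H(\alpha)/(2\Lambda)$, which gives the balanced case. For the sparse case, use in (5) the function $e^{s^2/4}\sin\pi(s-\theta)$ on $[\theta,\theta+1]$, extended by zero. This yields $\lambda(\theta)\le(\theta+1)^2/4+\pi^2$. The function $\min\{1,\theta(s+\theta)\}$ yields $\lambda(-\theta)=O(\theta e^{-\theta^2/2})$. With $\theta^2=2\ln(1/\alpha)$, it follows that
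$$
2\Lambda\le(1+o(1))\,\alpha\ln(1/\alpha)=(1+o(1))H(\alpha).\qquad∎
$$

### D. Recurrent networks

Consider $N+1$ binary threshold neurons with synchronous updates. Choose a cycle of $T$ network states whose entries are independent and equal to $1$ with probability $\alpha$. Each neuron uses the other $N$ as its presynaptic population. Its label for state $t$ is its own value in the next state of the cycle. All neurons undergo turnover in parallel.

**Corollary 4.** *Let $K<K_c$ and $0<\chi<1/2$. Train every neuron with Algorithm 1 for $\ln^2C$ lifetimes. Then leave the network in a state of the cycle, with no external input, and let it evaluate trial contacts on its own activity. With probability tending to one, it repeats the cycle without error for $\exp(C^{1/2-\chi})$ lifetimes.*

*Proof.* The labels of a neuron are independent of the activity of its presynaptic population. By Hoeffding's inequality, the coding fractions of all neurons are within $C^{-1/4}$ of $\alpha$ with probability tending to one. Since $N$ is polynomial in $C$, a union bound makes Theorem 1(ii) hold for all neurons at once. As long as every neuron retains every pattern, the network runs through the exact cycle, and so supplies the replay that the theorem requires. ∎

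## V. Discussion

Random growth and selective stabilization can maintain an extensive number of associations without any permanent connection. The capacity separates into two factors. The factor $m_R^2$ measures the strength of selection among trial contacts. The quantity $4\Lambda$ is the smallest Fisher information of a signal distribution that respects the threshold and the margin. The bound for permanent synapses contains the entropy $2H(\alpha)$ in its place. At zero margin and with the threshold of Theorem 3, the two agree to leading order for sparse outputs. In that regime, turnover costs continued replay and growth of contacts, but asymptotically no capacity.

The results have several limitations. They concern equal weights, a fixed threshold and independent bounded rates. They are asymptotic, and the constants of Section III E are not intended as estimates for a neuron with a few thousand synapses. The construction replays all the patterns for each replacement, and the lowest sufficient rate of replay remains unknown. We have not treated the critical load $K=K_c$.

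The hippocampal picture of a single population of spines does not apply everywhere, since cortical spines have a broad range of lifetimes. Theorem 3 limits what any prescribed pattern of lifetimes could gain. It would be interesting to know whether a mixture of fast and slow synapses closes the gap between (6) and (18) for dense outputs, and how the capacity changes when the surviving weights are also plastic.

## Appendix A: Estimates on the pattern set

This appendix proves Lemma 1.

(a) A $T\times n$ matrix with independent, centered, uniformly bounded entries has operator norm at most $B(\sqrt T+\sqrt n+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to the matrices $(\xi_{tj})$ and $(\zeta_{tj})$ with $x^2=N$. Then apply it with $x^2=2C\ln N$ to each of their at most $N^C$ submatrices with $C$ columns.

(b) For a class of sets of VC dimension $d$, the expected largest deviation between the empirical frequencies in $N$ independent samples and the true probabilities is at most $B\sqrt{d/N}$ (Vershynin, 2018, Theorem 8.3.23). Intersections of two half-spaces in $\mathbb R^T$ have $d=O(T)$. By the bounded differences inequality and (1), with probability at least $1-e^{-2T}$, all these deviations are at most $\varepsilon=B(\ln C)^{-1/2}$.

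Now clip $w\cdot\xi_j$ to $[-a,a]$ and write the result as an integral of signed indicators of half-spaces. The deviation for the clipped variable times $1_{\mathcal H}$ is at most $2a\varepsilon$. Clipping changes a number $x$ by at most $x^2/a$. By part (a), it therefore changes both the average and the expectation by at most $B/a$. Take $a=\varepsilon^{-1/2}$.

Finally, removing the neurons in $A$ changes either average by $O(\sqrt{C/N})$, by part (a) and the Cauchy–Schwarz inequality.

(c) The variable $x_{tj}$ is centered and not constant. For small $c_1$, both $\mathbb P(x_{tj}\ge c_1)$ and $\mathbb P(x_{tj}\le-c_1)$ are therefore at least $2c_1$. Hoeffding's inequality and a union bound over $j$ complete the proof. ∎

## Appendix B: Eigenfunctions and profiles

**Proof of Lemma 3.** Multiplication by $e^{-s^2/4}$ turns $-L$ into the oscillator $-\partial_s^2+s^2/4-1/2$. On $(b,\infty)$, this operator has discrete Dirichlet spectrum and a positive ground state. Its lowest eigenvalue is continuous in $b$, as one sees by translating the interval to $(0,\infty)$ and comparing the potentials. The eigenvalue is positive by (5), because the minimizer is not constant.

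Write $\lambda=\lambda(b)$. The ground state is the parabolic cylinder function $\mathsf D_\lambda$, so $\psi=\psi_b=e^{s^2/4}\mathsf D_\lambda$. We use two standard relations (Olver et al., 2010, Chapter 12):
$$
e^{s^2/4}\mathsf D_\lambda(s)\sim s^\lambda\quad(s\to\infty),\qquad (e^{s^2/4}\mathsf D_\lambda)'=\lambda e^{s^2/4}\mathsf D_{\lambda-1}.
$$
They imply $\psi^{(k)}/\psi=O(s^{-k})$ at infinity. This gives the growth and derivative bounds.

The function $\psi'e^{-s^2/2}$ has derivative $-\lambda\psi e^{-s^2/2}<0$ and tends to zero at infinity. Thus $\psi'>0$ on $[b,\infty)$. The ratio $w=\psi'/\psi$ is therefore positive, tends to $+\infty$ at $b$, and tends to $0$ at infinity. Differentiating $w'=-\lambda+sw-w^2$ gives
$$
\big(w'\psi^2e^{-s^2/2}\big)'=w\,\psi^2e^{-s^2/2}>0 .
$$
The expression in parentheses tends to zero at infinity, so $w'<0$. ∎

**Proof of Lemma 4.** (a) Extend $w$ by $+\infty$ to the left of $b$. For $a>1$, let $u_a$ be $2w$ clipped to $[1/a,a]$. Define $s_a$ by $2w(s_a)=a$, and $s_1$ by $2w(s_1)=1$. Normalize $\psi(s_1)=1$ and put $r_a=\exp\int_{s_1}^su_a$.

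As $a\to\infty$, we have $s_a\to b$ and $r_a\to\psi^21_{(b,\infty)}$ pointwise, with $r_a\le\max\{1,e^{s-s_1}\}$. Dominated convergence gives
$$
\int r_a\,d\gamma\to\int_b^\infty\psi^2d\gamma,\qquad \pi_{u_a}((-\infty,b])\to0 .
$$

We split $\int u_a^2r_a\,d\gamma$ into three regions.

- For $s<s_a$ we have $r_a=\psi(s_a)^2e^{a(s-s_a)}$. This region contributes at most $a\psi(s_a)^2=2\psi(s_a)\psi'(s_a)\to0$.
- The region where $u_a=2w$ contributes at most $4\int_b^\infty\psi'^2d\gamma=4\lambda\int_b^\infty\psi^2d\gamma$.
- The region where $u_a=1/a$ contributes $O(a^{-2})$.

Hence $\limsup_a\mathcal I(u_a)\le4\lambda(b)$. Finally, convolve $u_a$ with a narrow smooth probability density. The result is a profile uniformly close to $u_a$, so both estimates persist.

(b) Let $r=d\pi_u/d\gamma$, and define
$$
r^\sigma(s)=\mathbb E\,r\big(e^{-\sigma}s+\sqrt{1-e^{-2\sigma}}\,Z\big),\qquad u^\sigma=(\ln r^\sigma)'.
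$$
The function $r$ is log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $u^\sigma$ is nonincreasing.

Differentiating under the expectation shows that $u^\sigma$ is $e^{-\sigma}$ times a weighted average of $u$. It also shows that every ratio $(r^\sigma)^{(k)}/r^\sigma$ is bounded, because every $r^{(k)}/r$ is bounded. So $u^\sigma$ is a profile with the stated supremum.

The Cauchy–Schwarz inequality and the invariance of $\gamma$ give
$$
\mathcal I(u^\sigma)=\int\frac{((r^\sigma)')^2}{r^\sigma}\,d\gamma\le e^{-2\sigma}\int\frac{r'^2}{r}\,d\gamma\le\mathcal I(u).
$$
Continuity in total variation is the strong continuity of the Ornstein–Uhlenbeck semigroup on $L^1(\gamma)$. ∎
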